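\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Estimation from Coordinated Samples: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Kaplan determined which functions have unbiased nonnegative estimators over coordinated samples, and when such estimators can also be bounded or have finite variances. They further showed that one estimator can come within a constant factor of the least possible second moment on every input.

We give a short, self-contained proof of these results. It uses an estimator that evaluates the lower bound function at two points. Unbiasedness is a change of variable, boundedness is a single inequality, and competitiveness follows from these two facts by truncation. The competitive ratio is $e$, where the original proof gives $84$ and later work on the problem gives $27/8$.
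\end{abstract}

\section{Introduction}

Samples of several data sets are {\em coordinated} when each item uses the same random seed in all of them. Distinct counts, distances, and many other queries are sums over items of a function $f(\vv)\ge0$, where $\vv$ lists the values of the item in the different data sets. The basic task is therefore to estimate $f(\vv)$ from the sampled entries of $\vv$. We want the estimate to be unbiased, so that errors cancel in the sum, and to be nonnegative like $f$.

\head{The characterization:}
Cohen and Kaplan~\cite{CK} showed that the existence of such an estimator is decided by the {\em lower bound function} $g(u)$, the best lower bound on $f(\vv)$ that the sample with seed $u$ certifies. The same function decides whether the estimator can be bounded or have finite variances. Their proof has two substantial parts. The first constructs the J estimator by induction over dyadic intervals and shows that it is $84$-competitive. The second identifies the minimum-variance estimates for a fixed $\vv$ with the negated slopes of the lower hull of $g$, by studying extensions of partially specified estimators.

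\head{Later estimators:}
Cohen's L$^*$ estimator~\cite{C1} has a closed form and is $4$-competitive. It can be unbounded when a bounded estimator exists, so it does not give the whole characterization. Her $\alpha$L$^*$ estimators~\cite{C2} reach the ratio $27/8$, through a differential equation and an interval-by-interval comparison of $g$ with its hull. Both papers take the description of the minimum-variance estimates from~\cite{CK}.

\subsection*{Our contribution}

\head{The F estimator:}
We prove the full characterization, and competitiveness, using the estimate
\[
\frac{g(u)-g(eu)}{u}\ ,\qquad\text{where $g=0$ on $(1,\infty)$.}
\]
Its expectation is a Frullani integral, hence the name. The expectation equals $g(0^+)$, and the estimate is at most $e\lambda$ if $g(u)\ge g(0^+)-\lambda u$ for all $u$.

\head{Competitiveness by truncation:}
No further property of the estimator is needed. Every competing estimator supplies, for each $\lambda\ge 0$, a line $a-\lambda u$ that lies below $g$. We cut $g$ at height $a$, apply the pointwise bound to the lower piece and the expectation formula to the upper piece, and integrate over $\lambda$. This gives the ratio $e$ with no reference to the hull or to optimal estimators. The hull enters only because the finite-variance criterion is phrased in terms of it, and the same lines settle that criterion.

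\head{Origin of the ideas:}
The lower bound function, its hull, Lemma~\ref{feas:lemma}, and the resulting necessity of \eqref{A} and \eqref{C} below are from~\cite{CK}. The F estimator can be seen as a grid-free version of J, and Frullani's integral is classical~\cite{O}. The formula also has a counterpart in online speed scaling~\cite{YDS}. If $g(u)$ is the work released by time $1-u$, all of it due at time $1$, then our estimate is one term of the maximum that defines the speed of the algorithm of Bansal, Kimbrel, and Pruhs~\cite{BKP}, which is $e$-competitive for maximum speed. Truncation is the standard way to interpolate between $L^1$ and $L^\infty$ bounds; see~\cite{Cal}. What we add is the observation that these ingredients together prove the whole theorem. No result of the cited papers is assumed.

\section{Coordinated sampling of one item}

The data is a vector $\vv$ in a domain $\V\subseteq\mathbb{R}^r_{\ge0}$, and the scheme is given by non-decreasing thresholds $\tau_1,\ldots,\tau_r$. A seed $u$ is drawn uniformly from $(0,1]$. The {\em outcome} $S(u,\vv)$ consists of $u$ and the pairs $(i,v_i)$ with $v_i\ge\tau_i(u)$. Raising the seed can only remove entries, and the values of the entries tell us which ones are removed. Hence
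\begin{equation}\label{mono}
S(u,\zz)=S(u,\vv)\quad\Longrightarrow\quad S(x,\zz)=S(x,\vv)\ \text{ for all } x\in[u,1].
\end{equation}
This is the only property of the scheme that we use.

\section{Estimators}

Fix $f:\V\to\mathbb{R}_{\ge0}$. An {\em estimator} $\hat f$ is a function of the outcome. We write $\hat f(u,\vv)$ for its value on $S(u,\vv)$ and require integrability in $u$. It is {\em unbiased} if $\int_0^1\hat f(u,\vv)\,du=f(\vv)$ for every $\vv$. It has {\em finite variances} if $\int_0^1\hat f(u,\vv)^2du<\infty$ for every $\vv$, and it is {\em bounded} if $\sup_u\hat f(u,\vv)<\infty$ for every $\vv$. It is {\em $c$-competitive} if
\[
\int_0^1\hat f(u,\vv)^2du\le c\int_0^1\hat f'(u,\vv)^2du
\]
for every $\vv$ and every unbiased nonnegative estimator $\hat f'$.

We write $y_+=\max\{y,0\}$, and integrals without limits are over $u\in(0,1]$. For measurable $\psi\ge0$ and $c>0$, exchanging the order of integration gives
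\begin{equation}\label{square}
\int_0^\infty\left(\int(\psi-c\lambda)_+\right)d\lambda=\frac1{2c}\int\psi^2 ,
\end{equation}
where both sides may be infinite.

\section{The lower bound function and its hull}

The {\em lower bound function} of $\vv$ is
\[
g_{\vv}(u)=\inf\{f(\zz)\mid \zz\in\V,\ S(u,\zz)=S(u,\vv)\}\quad\text{for }u\in(0,1],
\]
and $g_{\vv}(u)=0$ for $u>1$. We drop the subscript when $\vv$ is fixed. Clearly $0\le g\le f(\vv)$. By \eqref{mono}, $g$ is non-increasing, and the outcome $S(u,\vv)$ determines $g$ on $[u,\infty)$.

Call a function $\psi\ge0$ on $(0,1]$ {\em feasible} for $\vv$ if
\[
\int\psi=f(\vv)\qquad\text{and}\qquad\int_u^1\psi\le g(u)\ \text{ for all }u\in(0,1].
\]

\begin{lemma}\label{feas:lemma}
If $\hat f$ is unbiased and nonnegative, then $\hat f(\cdot,\vv)$ is feasible for $\vv$.
\end{lemma}
\begin{proof}
If $S(u,\zz)=S(u,\vv)$, then \eqref{mono} gives $\int_u^1\hat f(x,\vv)\,dx=\int_u^1\hat f(x,\zz)\,dx\le f(\zz)$. Take the infimum over $\zz$.
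\end{proof}

\begin{lemma}\label{line:lemma}
Let $\psi$ be feasible, let $\lambda\ge0$, and put $a=\int\min\{\psi,\lambda\}$. Then
\[
g(u)\ge a-\lambda u\ \text{ for all }u>0,\qquad\text{and}\qquad f(\vv)-a=\int(\psi-\lambda)_+ .
\]
\end{lemma}
\begin{proof}
For $u\le1$ we have $g(u)\ge\int_u^1\min\{\psi,\lambda\}\ge a-\lambda u$. For $u>1$ we have $a-\lambda u\le0$, since $a\le\lambda$. The equality follows by integrating $\psi-\min\{\psi,\lambda\}=(\psi-\lambda)_+$.
\end{proof}

\head{The lower hull:}
Let $H=H_{\vv}$ be the greatest convex function on $(0,\infty)$ with $H\le g$. Since $0\le H\le g$ and $H$ is convex, it is continuous, vanishes on $[1,\infty)$, and is non-increasing. On $(0,1]$ it is the lower hull of the graph of $g$ and the point $(1,0)$, as in~\cite[Appendix A]{CK}. Its negated right derivative $h=-H'$ is nonnegative and non-increasing, and $H(u)=\int_u^1h$ on $(0,1]$.

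\begin{lemma}\label{hull:lemma}
If $g(0^+)=f(\vv)$, then $h$ is feasible, and $\int h^2\le\int\psi^2$ for every feasible $\psi$.
\end{lemma}
\begin{proof}
For each $x>0$, the line $u\mapsto g(x)(1-u/x)$ lies below $g$, hence below $H$, so $H(0^+)\ge g(x)$. Together with $H\le g$, this shows that $H(0^+)=f(\vv)$ and that $h$ is feasible. Set $H(0)=f(\vv)$.

Given $\psi$ and $\lambda$, the line of Lemma~\ref{line:lemma} also lies below $H$. Choose $x\in[0,1]$ with $h>\lambda$ on $(0,x)$ and $h\le\lambda$ on $(x,1]$. Then
\[
\int(h-\lambda)_+=f(\vv)-H(x)-\lambda x\le f(\vv)-a=\int(\psi-\lambda)_+ .
\]
Integrate over $\lambda$ and use \eqref{square}.
\end{proof}

\section{Characterization}

\begin{theorem}[Cohen and Kaplan~\cite{CK}]\label{main:thm}
The function $f$ has an unbiased nonnegative estimator if and only if
\begin{equation}\label{A}
\forall\vv\in\V,\qquad g_{\vv}(0^+)=f(\vv).
\end{equation}
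It has one with finite variances if and only if \eqref{A} holds and
\begin{equation}\label{B}
\forall\vv\in\V,\qquad\int_0^1H_{\vv}'(u)^2\,du<\infty .
\end{equation}
It has one that is bounded if and only if
\begin{equation}\label{C}
\forall\vv\in\V,\qquad\limsup_{u\to0^+}\frac{f(\vv)-g_{\vv}(u)}{u}<\infty .
\end{equation}
\end{theorem}

The statement makes two conventions of~\cite{CK} explicit. First, \eqref{C} is printed there with a limit, but the limit need not exist, and the proof there uses boundedness of the quotient. Second, \eqref{B} is meant together with \eqref{A}, as in the restatement in~\cite{C2}. It does not suffice alone: if $\V=[0,1]$, $\tau_1(u)=u$, and $f$ is the indicator of $\{0\}$, then every $g_{\vv}$ is zero, so \eqref{B} holds and \eqref{A} fails.

One estimator serves for all three parts. We analyze it next and prove the theorem in Section~\ref{proof:sec}.

\section{The F estimator}

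Define a linear operator $T$, and the {\em F estimator}, by
\[
Tw(u)=\frac{w(u)-w(eu)}{u}\ ,\qquad\qquad\hat f^{(F)}(u,\vv)=Tg_{\vv}(u).
\]
The outcome $S(u,\vv)$ determines $u$, $g_{\vv}(u)$, and $g_{\vv}(eu)$, so the estimate is well defined.

\begin{lemma}\label{T:lemma}
Let $w$ be bounded and non-increasing on $(0,\infty)$, and zero on $(1,\infty)$.
\begin{enumerate}
\item[(a)] $Tw\ge0$ and $\int Tw=w(0^+)$.
\item[(b)] If $a-\lambda u\le w(u)\le a$ for all $u>0$, then $Tw\le e\lambda$.
\end{enumerate}
In particular, the F estimator is nonnegative, and it is unbiased when \eqref{A} holds.
\end{lemma}
\begin{proof}
(a) Nonnegativity follows from monotonicity. For $0<\epsilon<1/e$, a change of variable gives
\[
\int_\epsilon^1Tw=\int_\epsilon^1w(u)\frac{du}{u}-\int_{e\epsilon}^{e}w(u)\frac{du}{u}=\int_\epsilon^{e\epsilon}w(u)\frac{du}{u}\ .
\]
The last integral lies between $w(e\epsilon)$ and $w(\epsilon)$. Let $\epsilon\to0$.

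(b) We have $w(u)-w(eu)\le a-(a-\lambda eu)=e\lambda u$.
\end{proof}

\head{Example:}
Let $f(\vv)=(v_1-v_2)_+$ on $\V=[0,1]^2$, with $\tau_1(u)=\tau_2(u)=u$. For $\vv=(1,0)$ we have $g(u)=(1-u)_+$. The F estimate is $e-1$ for $u\le1/e$ and $1/u-1$ otherwise. On the same data, the L$^*$ estimate is the unbounded function $\ln(1/u)$.

\subsection{Competitiveness of the F estimator}

\begin{theorem}\label{comp:thm}
Suppose that \eqref{A} holds. For every $\vv$ and every $\psi$ that is feasible for $\vv$,
\[
\int(Tg)^2\le e\int\psi^2 .
\]
Consequently, the F estimator is $e$-competitive.
\end{theorem}
\begin{proof}
Fix $\lambda\ge0$, take $a\in[0,f(\vv)]$ from Lemma~\ref{line:lemma}, and write
\[
g=\min\{g,a\}+(g-a)_+ .
\]
Lemma~\ref{T:lemma} applies to both pieces. The first lies between $a-\lambda u$ and $a$, so part (b) and linearity give $Tg\le e\lambda+T[(g-a)_+]$. Part (a), applied to the second, now gives
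\[
\int(Tg-e\lambda)_+\le\int T[(g-a)_+]=f(\vv)-a=\int(\psi-\lambda)_+ .
\]
Integrating over $\lambda$ and using \eqref{square}, we get $\frac1{2e}\int(Tg)^2\le\frac12\int\psi^2$. Competitiveness follows by Lemma~\ref{feas:lemma}.
\end{proof}

\section{Proof of Theorem~\ref{main:thm}}\label{proof:sec}

\begin{proof}
{\bf Necessity.} Let $\hat f$ be unbiased and nonnegative, and fix $\vv$. By Lemma~\ref{feas:lemma}, $\psi=\hat f(\cdot,\vv)$ is feasible.
\begin{itemize}
\item Letting $u\to0$ in $\int_u^1\psi\le g(u)\le f(\vv)$ gives \eqref{A}.
\item If $\int\psi^2<\infty$, then Lemma~\ref{hull:lemma} gives \eqref{B}.
\item If $\psi\le\lambda$, then $a=f(\vv)$ in Lemma~\ref{line:lemma}. So $f(\vv)-g(u)\le\lambda u$, which gives \eqref{C}.
\end{itemize}

\noindent{\bf Sufficiency.} Since \eqref{C} implies \eqref{A}, we have \eqref{A} in all three cases.
\begin{itemize}
\item The F estimator is unbiased and nonnegative by Lemma~\ref{T:lemma}(a).
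\item Under \eqref{B} it has finite variances: apply Theorem~\ref{comp:thm} to $\psi=h$, which is feasible by Lemma~\ref{hull:lemma}.
\item Under \eqref{C}, the number $\lambda=\sup_{u>0}(f(\vv)-g(u))/u$ is finite, because the quotient is bounded near $0$ and never exceeds $f(\vv)/u$. Lemma~\ref{T:lemma}(b) with $a=f(\vv)$ bounds the estimates on $\vv$ by $e\lambda$.\qedhere
\end{itemize}
\end{proof}

The argument treats each $\vv$ separately. Thus the F estimator, like the J estimator, is bounded or has finite variance on a given $\vv$ whenever some unbiased nonnegative estimator has that property on $\vv$.

\subsection*{Conclusion}

The characterization and competitiveness theorems of~\cite{CK} reduce to the two parts of Lemma~\ref{T:lemma} and to the lines of Lemma~\ref{line:lemma}. The proof covers every sampling scheme that satisfies \eqref{mono}.

We do not claim that the F estimator is admissible or that $e$ is the best ratio. A computer search in~\cite{C2} gives the lower bound $1.44$. For speed scaling with quadratic power, a potential function argument gives a ratio of about $2.4$~\cite{BCKP}, so the correspondence described in the introduction is a natural route to a smaller constant.

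\appendix
\section{Optimality for a single data vector}

Cohen and Kaplan also show that the lower bound in Lemma~\ref{hull:lemma} is attained by an estimator. Nothing above depends on this, but it too has a short proof. As in~\cite{CK}, we restart the construction at the seed where the outcome departs from that of $\vv$.

\begin{theorem}
Suppose that \eqref{A} holds, fix $\vv$, and let $H=H_{\vv}$ and $h=-H'$. Some unbiased nonnegative estimator satisfies $\hat f(\cdot,\vv)=h$. If $\int h^2<\infty$, then an unbiased nonnegative estimator has minimum variance on $\vv$ exactly when $\hat f(\cdot,\vv)=h$ almost everywhere.
\end{theorem}
\begin{proof}
For $\zz\in\V$, let $\rho=\sup\{u\in(0,1]\mid S(u,\zz)\ne S(u,\vv)\}$, with $\sup\emptyset=0$. By \eqref{mono}, the two outcomes differ for $u<\rho$ and agree for $u>\rho$. Let $w$ equal $g_{\zz}-H(\rho)$ on $(0,\rho)$ and $0$ elsewhere. For $0<x<\rho<y$ we have $g_{\zz}(x)\ge g_{\zz}(y)=g_{\vv}(y)\ge H(y)$. Letting $y\to\rho$ shows that $w\ge0$, so $w$ satisfies the hypotheses of Lemma~\ref{T:lemma}.

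Set $\hat f(u,\zz)=h(u)$ if $S(u,\zz)=S(u,\vv)$, and $\hat f(u,\zz)=Tw(u)$ otherwise. In the second case $u\le\rho$, so by \eqref{mono} the outcome determines $\rho$ and the values of $w$ on $[u,\infty)$. Hence $\hat f$ is a well-defined nonnegative estimator. If $\rho>0$, its expectation on $\zz$ is $H(\rho)+w(0^+)=f(\zz)$. If $\rho=0$, its expectation is $f(\vv)$, which equals $f(\zz)$ by \eqref{A} because $g_{\zz}=g_{\vv}$.

Minimality follows from Lemmas~\ref{feas:lemma} and~\ref{hull:lemma}. Uniqueness holds because the feasible functions form a convex set and $\psi\mapsto\int\psi^2$ is strictly convex where it is finite.
\end{proof}

\end{document}
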